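# Conjugate Directions without Derivatives: Signs That Make Every Cyclic Pattern Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazareth's Algorithm C revises $n$ search directions, two at a time, by rotations through $\pm\pi/4$. He proved that on a positive definite quadratic the directions converge to mutual conjugacy if the pairs follow a cyclic pattern from a certain class $P$. We obtain linear convergence on such quadratics for every cyclic pattern, using signs chosen without reference to the function. With independent fair signs, the mean departure from conjugacy after $K$ sweeps is at most $n(1-1/(n-1))^{K-1}$ times its initial value. For such signs the order $1/n$ in this rate is sharp. Two deterministic rules achieve an ultimate rate at least of the same order. Some control of the signs is needed: constant signs can cycle, and poorly chosen signs can be exponentially slow even in $P$. For unrestricted signs, we extend Nazareth's theorem to all patterns that avoid one subsequence of four pairs.

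**1. Introduction.** Powell's method [1] for minimization without derivatives builds conjugate directions from accurate line searches. In [2] he proposed instead to normalize the directions by second differences and then mix them by an orthogonal matrix. Nazareth [3] studied the version in which this matrix is a plane rotation through $\pm\pi/4$, and called it Algorithm C. Its user must supply the order in which pairs of directions are revised, called the cyclic pattern, and the sign of each rotation.

The main result of [3], Theorem 5.1, gives convergence to mutual conjugacy on a quadratic, for any signs, when the pattern belongs to a recursively defined class $P$. For other patterns Nazareth showed that some signs succeed, but his argument gives neither a rule for finding them nor a rate. He also gave an example of cycling. It uses both signs, and so leaves open whether a constant sign always succeeds.

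Cyclic patterns have been studied more fully for the Jacobi eigenvalue process. Convergence under the serial patterns is due to Forsythe and Henrici [4], and Henrici and Zimmermann [5] estimated the rate. Larger classes were found by Shroff and Schreiber [6] and by Hari and Begović Kovač [7]. These results restrict the pattern, and for angles as large as $\pi/4$ the progress they guarantee in a sweep is exponentially small in the dimension.

The closest quantitative work is that of Detherage and Shah [8] (see also [9]), whose framework includes the revision used in Algorithm C. They draw a fresh pair uniformly at random at every step. The mean of the quantity $\Gamma$ defined below is then multiplied by $1-1/\binom n2$ per step. We take $\Gamma$, and its connection with the entrywise product of a matrix and its inverse, from their paper. Their argument averages over the pair, which is not possible when the pattern is prescribed. We know of no earlier bound polynomial in $n$ for Algorithm C under any cyclic pattern.

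Here we average over the sign. This turns the nonlinear iteration into an exactly linear one, however far the directions are from conjugacy. Section 2 describes the algorithm. Section 3 gives the main theorem, which covers every pattern under random signs and under two deterministic rules. It also shows that, when $n$ is a power of two, a suitable pattern and suitable signs give superlinear convergence. Section 4 shows what can go wrong with other signs, and Section 5 enlarges $P$ without restricting the signs. The longer proofs are in Appendix A.

**2. The Algorithm.**

2.1. *Patterns and Policies.* Throughout, $n\ge3$, $N=n(n-1)/2$, and the function to be minimized is a quadratic with positive definite Hessian $A$. The directions $d_1,\dots,d_n$ are linearly independent and satisfy $d_i^TAd_i=1$.

A *cyclic pattern* is an ordering of the $N$ pairs of indices. It is traversed repeatedly, and each traversal is a *sweep*. An iteration with *current pair* $(p,q)$, $p<q$, and sign $s=\pm1$ makes the simultaneous replacements

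$$d_p\leftarrow\frac{d_p-sd_q}{\sqrt{2(1-s\gamma)}},\qquad d_q\leftarrow\frac{sd_p+d_q}{\sqrt{2(1+s\gamma)}},\qquad \gamma=d_p^TAd_q. \tag{2.1a}$$

The two new directions are normalized and conjugate. In practice the denominators come from second differences of the function. The algorithm also searches along the directions, but on a quadratic these searches do not affect (2.1a), and we ignore them.

A *policy* is a rule for choosing the signs. Nazareth's theorem also allows a pair with $\gamma=0$ to be left unaltered. We allow this in Lemma 2.1 and in Section 5.

2.2. *Measures of Conjugacy.* Let $B=(d_i^TAd_j)$ and $E=B-I$. A subscript $k$ denotes the value after $k$ iterations. Any positive definite matrix with unit diagonal can occur as $B_0$. *Convergence to mutual conjugacy* means $E_k\to0$.

The symmetric matrices with zero diagonal form a space $\mathcal E$, which we identify with $\mathbb R^N$ under the norm $|X|^2=\sum_{i<j}X_{ij}^2$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $E$, then $\sum\mu_i=0$, $\sum\mu_i^2=2|E|^2$ and $0<1+\mu_i<n$. Put

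$$\Gamma=\operatorname{tr}B^{-1}-n=\sum_i\frac{\mu_i^2}{1+\mu_i},\qquad \Phi=-\log\det B=\sum_i\int_0^{\mu_i}\frac{t\,dt}{1+t}.$$

These formulas give

$$|E|^2\le n\Gamma/2,\qquad |E|^2\le n\Phi,\qquad |E|^2\ge\min\{1/8,\ \Phi/2\}. \tag{2.2a}$$

For the last inequality, note that $|E|^2\le1/8$ forces $|\mu_i|\le1/2$, and then the $i$th integral is at most $\mu_i^2$. If $B_0$ has condition number $\kappa$, then $\Gamma_0\le n\kappa$ and $\Phi_0\le n\log\kappa$.

An iteration divides $\det B$ by $1-\gamma^2$ (compare [3, Lemma 3.2]). Hence it lowers $\Phi$ by at least $\gamma^2$.

2.3. *The Linear Part of an Iteration.* Let $\Omega$ be the plane rotation with columns $(e_p-se_q)/\sqrt2$ and $(se_p+e_q)/\sqrt2$ in places $p$ and $q$. If the pair is left unaltered, let $\Omega=I$. For $X\in\mathcal E$, form $RX$ by setting the entries $(p,q)$ and $(q,p)$ to zero and then applying $Y\mapsto\Omega^TY\Omega$. This is a Jacobi annihilator in the sense of [5], and

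$$|RX|^2=|X|^2-X_{pq}^2. \tag{2.3a}$$

The *linear part* of a block of iterations is the product $M$ of their maps $R$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The next lemma says that a block either lowers $\Phi$ by a definite amount or stays close to its linear part.

LEMMA 2.1. *Consider $L$ consecutive iterations, renumbered $1,\dots,L$, with linear part $M$. Let $\sigma$ be the sum of their values of $|\gamma|$.*

(i) *If $\sigma\le1/10$, then $|E_t|\le1.1|E_0|$ for $t\le L$, and $|E_L-ME_0|\le1.1\sigma|E_0|$.*

(ii) $\sigma^2\le L(\Phi_0-\Phi_L)$.

(iii) *If $\|M\|\le1/2$, then $\Phi_0-\Phi_L\ge\min\{1/(100L),\ \Phi_0/4\}$.*

**3. Convergence for Every Cyclic Pattern.**

3.1. *The Main Theorem.* Index the coordinates of $x\in\mathbb R^N$ by unordered pairs. Let $T_{pq}$ be the map that sets $x_{pq}$ to zero and, for each $i\ne p,q$, replaces both $x_{pi}$ and $x_{qi}$ by their average. It is an orthogonal projection with nonnegative entries. Write $T_k$ for the projection belonging to iteration $k$, and put

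$$T=T_N\cdots T_1,\qquad \rho=\text{the spectral radius of }T,\qquad r=1-\frac1{n-1}.$$

The number $\rho$ depends only on the pattern.

A sequence of signs is *normal* if, whenever it is cut into consecutive words of a fixed length $L$, each possible word has limiting frequency $2^{-L}$. An explicit example is the binary Champernowne sequence $1\,10\,11\,100\,101\dots$, with its two digits read as the two signs [10, Chapter 4].

THEOREM 3.1. *Apply Algorithm C to a positive definite quadratic in $n\ge3$ variables, using any cyclic pattern. Then $\rho\le r$, and the following statements hold.*

(a) *If the signs are independent and fair, then for every $B_0$ the directions converge to mutual conjugacy with probability one, and*

$$\mathbb E\,\Gamma_{KN}\le n\,r^{K-1}\Gamma_0\quad(K\ge1),\qquad \limsup_{K\to\infty}(\mathbb E\,\Gamma_{KN})^{1/K}\le\rho. \tag{3.1a}$$

(b) *For independent fair signs there is a $B_0\ne I$ with $\mathbb E\,\Gamma_{KN}\ge\frac12\rho^K\Gamma_0$ for all $K\ge1$. For the row pattern $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$,*

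$$\rho\ge\cos^n(\pi/n)\ge1-\pi^2/(2n).$$

(c) *From the pattern alone one can compute, in $O(n^6\log n)$ arithmetic operations, a table of signs for $K_0=\lceil4(n-1)\log n\rceil+1$ sweeps with the following property. If the table is used periodically, then for every $B_0$ and $0<\epsilon<1$ we have $|E_k|\le\epsilon$ at all iterations after the first*

$$O\big(n^4(\log n)^2(1+\Phi_0)+n\log(1/\epsilon)\big)$$

*sweeps. The implied constants are absolute.*

(d) *If the signs form a normal sequence, then for every $B_0$ the directions converge to mutual conjugacy, and $\limsup_{k\to\infty}|E_k|^{2N/k}\le\rho$.*

By (3.1a), (2.2a) and Markov's inequality, fair signs give $|E|\le\epsilon$ with probability at least $1-\eta$ after $O(n\log(n\kappa/(\epsilon\eta)))$ sweeps. Part (d) provides one explicit policy that serves for all dimensions, patterns and positive definite quadratics. None of these policies needs an extra function evaluation.

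3.2. *Outline of the Proof.* The two signs in (2.1a) produce the same two lines, in opposite order. We therefore look for a quantity attached to pairs whose sum over $(p,i)$ and $(q,i)$ is exactly conserved, since a fair sign will then share that sum equally in the mean. The squares $B_{ij}^2$ fail this test because of the normalization. The following quantity passes it. Here $\mathbf 1\in\mathbb R^N$ is the vector of ones.

LEMMA 3.1. *Define $w\in\mathbb R^N$ by $w_{ij}=-2B_{ij}(B^{-1})_{ij}$. Then $\Gamma=\langle\mathbf 1,w\rangle$ and $\|w\|\le\sqrt2\,\Gamma$. The average, over the two signs, of the value of $w$ after revising $(p,q)$ is $T_{pq}w$.*

For independent fair signs this gives the exact formula

$$\mathbb E\,\Gamma_{KN}=\langle\mathbf 1,T^Kw_0\rangle. \tag{3.2a}$$

It remains to estimate $T$. Whatever the pattern, each coordinate is set to zero once in a sweep and can change only $2n-3$ times. This is enough for an upper bound of the right order.

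LEMMA 3.2. *For every cyclic pattern and every $K\ge1$, $\|T^K\|\le r^{K-1}$.*

LEMMA 3.3. *For the row pattern, $\rho\ge\cos^n(\pi/n)$.*

To remove the randomness we use a second role of $T$. It governs the mean square of the linear part, which does not depend on $A$.

LEMMA 3.4. *Let $M$ be the linear part of $K$ sweeps, and let $\|M\|_F$ be its Frobenius norm. For independent fair signs,*

$$\mathbb E\|M\|_F^2=\langle\mathbf 1,T^K\mathbf 1\rangle\le N\|T^K\|.$$

*Signs for which $\|M\|_F^2$ is at most this mean can be found in $O(Kn^5)$ arithmetic operations.*

Parts (c) and (d) follow by combining this with Lemma 2.1.

3.3. *A Faster Pattern.* Let $n=2^m$. Number the directions $0,\dots,n-1$, and regard these numbers as binary vectors, with addition $\oplus$ and scalar product modulo 2. For $a\ne0$, *stage $a$* consists of the $n/2$ disjoint pairs $\{u,u\oplus a\}$, in any order. Every ordering of the $n-1$ stages gives a cyclic pattern.

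Define signed permutation matrices by $Q(x,z)e_u=(-1)^{z\cdot u}e_{u\oplus x}$. The $N$ of them with $x\ne0$ and $x\cdot z=0$ form an orthogonal basis of $\mathcal E$. They are the real Pauli matrices of quantum computation, and the next lemma rests on the familiar rule for conjugating such matrices [11].

LEMMA 3.5. *Choose $b$ with $a\cdot b=1$, and give each pair $(p,q)$, $p<q$, of stage $a$ the sign $(-1)^{b\cdot p}$. The linear part of the stage sends the basis matrix $Q(x,z)$ to*

- *zero, if $x=a$;*
- *$Q(x,z)$, if $x\ne a$ and $x\cdot b+z\cdot a=0$;*
- *$\pm Q(x\oplus a,z\oplus b)$, otherwise.*

THEOREM 3.2. *Let $n=2^m\ge4$. Identify the binary vectors linearly with the field of $n$ elements, and take the stages in the order $\alpha,\alpha^2,\dots,\alpha^{n-1}$, where $\alpha$ is a primitive element.*

(a) *For independent fair signs and every $B_0$, $\mathbb E\,\Gamma_{KN}\le n(5/6)^K\Gamma_0$.*

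(b) *There is a policy with period $L=8mN$ iterations such that, for every $B_0$, we have $E_k\to0$ and $|E_{(j+1)L}|\le2L|E_{jL}|^2$ for all large $j$.*

In these dimensions a fixed pattern thus has a rate per sweep bounded away from 1 independently of $n$, as the random pairs of [8] do. With the signs of (b), convergence is superlinear although every angle is $\pm\pi/4$.

**4. Cycling and Slow Convergence.** Two examples show why Theorem 3.1 must say something about the signs.

4.1. *Cycling with a Constant Sign.* Take $n=8$, the stages in the order

$$1,\ 2,\ 3,\ 5,\ 4,\ 7,\ 6,$$

and $s=+1$ throughout. These are the signs of Lemma 3.5 when $b$ is the largest power of two not exceeding $a$.

Start from $B_0=I+\epsilon Q(4,0)$ with $0<\epsilon<1$. Stages 1, 2 and 3 fix $Q(4,0)$. Up to sign, the remaining four stages act as follows:

$$Q(4,0)\to Q(1,4)\to Q(5,0)\to Q(2,4)\to Q(4,0).$$

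No stage $a$ begins with $x=a$. Hence $\gamma=0$ at every iteration, and the algorithm coincides with its linear part. So $E_{KN}=\pm E_0$ for all $K$, and a constant sign does not ensure convergence. As in the example of [3, Section 4], the pairs are revised although they are already conjugate.

4.2. *Exponentially Slow Convergence in $P$.* Let $n=2h$ and use the row pattern, which belongs to $P$. Take $s=+1$ if $q-p\le h$, and $s=-1$ otherwise. We show that, for some $B_0\ne I$,

$$|E_{KN}|\ge\tfrac12|E_0|\qquad\text{whenever }K\le(1+\sqrt2)^{h-1}/(6n). \tag{4.2a}$$

Place the directions in a line, and let each current pair exchange places after its revision. This is a standard device for Jacobi patterns [12]. The pair $(p,q)$ is then found in places $j,j+1$, where $j=q-p$, and a sweep reverses the line. On the coordinates of a vector in these two places, $\Omega^T$ followed by the exchange acts as

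$$(u,v)\mapsto(su+v,\ u-sv)/\sqrt2 .$$

With $\tau=\sqrt2-1$, this map fixes $(1,\tau)$ when $s=1$, and fixes $(\tau,1)$ when $s=-1$.

Let $f=(1,\tau,\dots,\tau^{h-1},0,\dots,0)^T$, let $g$ be its reversal, and put $F=fg^T+gf^T\in\mathcal E$. Then $F$ is unchanged by reversal, and $|F|=\|f\|^2\ge\|f\|$. For $j\ne h$ we have $F_{j,j+1}=0$, and the step fixes $f$ and $g$. Its linear part therefore fixes $F$.

A step with $j=h$ affects only entries whose combined norm is at most $\sqrt2\,\tau^{h-1}\|f\|$. It moves $F$ by at most twice that amount. There are $h$ such steps, and no step increases norms. The linear part $M$ of a sweep thus satisfies

$$|MF-F|\le\sqrt2\,n\tau^{h-1}|F|.$$

Hence $|M^KF|\ge\frac34|F|$ for $K$ as in (4.2a). Now take $B_0=I+\epsilon F$. Over these finitely many sweeps $\sigma\to0$ as $\epsilon\to0$, so Lemma 2.1(i) gives (4.2a) for small $\epsilon$.

**5. Patterns for Which Every Policy Converges.**

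5.1. *Definition of the Class.* Call a pattern *nested* if there are no distinct indices $i,j,l,m$ for which the unordered pairs

$$(i,j),\ (l,m),\ (l,j),\ (i,m) \tag{5.1a}$$

occur in this order within the list of $N$ pairs. Nazareth designed $P$ to avoid (5.1a), and observed that some patterns avoiding it lie outside $P$ [3, Section 5]. His theorem does not cover them.

Let $G_t$ be the graph on the $n$ indices whose edges are the first $t$ pairs. The pattern is nested exactly when no $G_t$ has edges $ij,lm$ and non-edges $lj,im$ on four distinct vertices. Graphs without this configuration are called *threshold graphs*. By a theorem of Chvátal and Hammer [13], they are the graphs whose vertices can be listed so that each is adjacent either to all earlier vertices (mark 1) or to none (mark 0). We call this a *listing*. The first vertex may carry either mark.

Every pattern in $P$ is nested. Such a pattern splits the indices into sets $V_1,V_2$ and has three phases. It takes the pairs inside $V_1$ recursively, then the pairs between the sets, grouped by their end in one fixed set, and finally the pairs inside $V_2$ recursively. In the first and last phases, induction shows that $G_t$ is a threshold graph with isolated or dominating vertices added. In the middle phase, $V_1$ is a clique, $V_2$ has no edges, and the neighborhoods across the split are ordered by inclusion. This excludes the forbidden configuration.

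THEOREM 5.1. *Apply Algorithm C to a positive definite quadratic, using a nested pattern. Let the signs be arbitrary, and let each pair with $\gamma=0$ be either revised or left unaltered. Then $|E_k|\le C\theta^k$, where $\theta<1$ depends only on the pattern, and $C$ only on the pattern and $B_0$.*

5.2. *Outline of the Proof.* By Lemma 2.1, it is enough to show that the linear part of a sweep shortens every nonzero matrix. We follow a listing of $G_t$ through the sweep. The first lemma describes how it changes.

LEMMA 5.1. *Suppose that $G$ and $G'$ are threshold graphs, and that $G'$ is $G$ with one new edge. The ends of that edge can be named $p,q$ so that, in some listing of $G$, the vertex $p$ has mark 1 and is immediately followed by $q$ with mark 0. Exchanging these two vertices, each keeping its mark, gives a listing of $G'$.*

Given $X\ne0$ in $\mathcal E$ and a listing, the *leading vertex* is the earliest $v$ such that $X_{uv}\ne0$ for some earlier $u$. We show that it keeps the mark 0 as long as the current entries vanish. This is impossible once the graph is complete, which yields the second lemma.

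LEMMA 5.2. *Under the hypotheses of Theorem 5.1, the linear part of every sweep has norm less than 1.*

**6. Conclusion.** On a positive definite quadratic, the pattern in Algorithm C may be chosen freely if the signs are fair, tabulated as in Theorem 3.1(c), or normal. For fair signs, the smallest value of $1-\rho$ over all patterns lies between $1/(n-1)$ and $\pi^2/(2n)$. If instead the signs are to be unrestricted, it is enough that the pattern be nested, although convergence may then be exponentially slow.

We have not determined the best constant in the rate, and we do not claim that the first term in the bound of Theorem 3.1(c) is sharp. Theorem 3.2 is proved only for powers of two. All the results assume exact arithmetic and a quadratic function.

**Appendix A.**

*Proof of Lemma 2.1.* Let one iteration take $E$ to $E'$. By (2.1a), $E'$ is obtained from $RE$ by multiplying the entries $(p,i)$ by $(1-s\gamma)^{-1/2}$ and the entries $(q,i)$ by $(1+s\gamma)^{-1/2}$. Using (2.3a) and $|1-\sqrt{1\pm\gamma}|\le|\gamma|$, we obtain

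$$(1-|\gamma|)|E|^2-\gamma^2\le|E'|^2\le\frac{|E|^2}{1-|\gamma|},\qquad |E'-RE|\le|\gamma|\,|E'|. \tag{A.1}$$

These inequalities also hold for a pair left unaltered.

If $\sigma\le1/10$, then $\prod(1-|\gamma_t|)\ge1-\sigma\ge0.9$, so $|E_t|\le1.1|E_0|$. Since each $R$ has norm at most 1, summing the errors in (A.1) completes (i).

Put $\delta=\sum\gamma_t^2$, so that $\delta\le\Phi_0-\Phi_L$. The Cauchy–Schwarz inequality gives (ii).

If $\sigma>1/10$, then (iii) follows from (ii). Otherwise (i) gives $|E_L|\le0.61|E_0|$, while (A.1) gives $|E_L|^2\ge0.9|E_0|^2-\delta$. Thus $\delta\ge|E_0|^2/2$, and (iii) follows from (2.2a). $\square$

*Proof of Lemma 3.1.* Let $C=B^{-1}$ and $W_{ij}=B_{ij}C_{ij}$. Each row of $W$ sums to 1, and $W_{ii}=C_{ii}$. Hence $\Gamma=\operatorname{tr}(W-I)=\langle\mathbf 1,w\rangle$.

The matrix $W-I$ is positive semidefinite, an inequality due to Fiedler [14]. Indeed, $\left(\begin{smallmatrix}B&I\\I&C\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}C&I\\I&B\end{smallmatrix}\right)$ are positive semidefinite, so their entrywise product $\left(\begin{smallmatrix}W&I\\I&W\end{smallmatrix}\right)$ is too, and we may test it on vectors $(y,-y)$. It follows that $\|w\|^2\le2\|W-I\|_F^2\le2\Gamma^2$.

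An iteration replaces $B$ by $S^TBS$ and $C$ by $S^{-1}CS^{-T}$, where $S$ differs from $I$ only in a $2\times2$ block $S_0$. For $i\ne p,q$, the column $(B_{pi},B_{qi})^T$ is multiplied by $S_0^T$, and $(C_{pi},C_{qi})^T$ by $S_0^{-1}$. Their scalar product is unchanged, and hence so is $w_{pi}+w_{qi}$. The new $w_{pq}$ is zero, and coordinates involving neither $p$ nor $q$ do not change.

Changing $s$ interchanges the two new directions and reverses one of them. Reversal does not affect $w$, so the new $w_{pi}$ and $w_{qi}$ are simply interchanged. Averaging over $s$ gives $T_{pq}w$. $\square$

*Proof of Lemma 3.2.* Apply $T_1,\dots,T_N$ in turn to $x$, ending at $y=Tx$. These maps are orthogonal projections. Therefore $\|x\|^2-\|y\|^2$ is the sum of the squares of all the changes made to all the coordinates.

Fix a pair $e$. Of the other pairs that share an index with $e$, let $g_e$ precede it and $h_e$ follow it, so that $g_e+h_e=2n-4$. Coordinate $e$ passes from $x_e$ to zero in at most $g_e+1$ changes, and then to $y_e$ in at most $h_e$ changes. By Cauchy–Schwarz, its squared changes sum to at least

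$$\frac{x_e^2}{g_e+1}+\frac{y_e^2}{h_e}.$$

If $h_e=0$, then $y_e=0$ and the second term is omitted. Summing over $e$ gives

$$\sum_{h_e>0}\frac{h_e+1}{h_e}\,y_e^2\le\sum_e\frac{g_e}{g_e+1}\,x_e^2=:V(x).$$

In particular, $\|Tx\|^2\le V(x)\le\|x\|^2$. Concavity of $\log(t/(t+1))$ gives

$$\frac{g_e}{g_e+1}\cdot\frac{h_e}{h_e+1}\le\Big(\frac{n-2}{n-1}\Big)^2=r^2,$$

so also $V(Tx)\le r^2V(x)$. Hence $\|T^Kx\|^2\le V(T^{K-1}x)\le r^{2K-2}\|x\|^2$. $\square$

*Proof of Lemma 3.3.* For $f\in\mathbb R^n$, put $x(f)_{ij}=|f_i-f_j|$. If $f'$ results from replacing $f_p$ and $f_q$ by their average, the triangle inequality gives $T_{pq}x(f)\ge x(f')$ in every coordinate.

Let $c=\cos(\pi/n)$ and $v(p,q)=c^{p+q}\cos((q-p)\pi/n)$. Then

$$v(p,q)=\tfrac12\big(v(p,q-1)+v(p-1,q)\big),\qquad v(p-1,p)=v(p,p).$$

Start with $f_q=v(0,q)$ for $1\le q\le n$, and average the pairs in row order. By induction, step $(p,q)$ finds the values $v(p,q-1)$ and $v(p-1,q)$ in coordinates $p$ and $q$, and leaves $v(p,q)$ in both. At the end, coordinate $p$ holds $v(p,n)=-c^nv(0,p)$ for every $p$.

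Since the projections have nonnegative entries, $Tx(f)\ge c^nx(f)$, and so $T^Kx(f)\ge c^{nK}x(f)$. Also $x(f)\ne0$, because $f_1>0>f_n$. Therefore $\rho\ge c^n$. $\square$

*Proof of Lemma 3.4.* Let $y(M)\in\mathbb R^N$ list the squared norms of the rows of $M$. Multiplication on the left by $R$ clears row $pq$. It replaces the rows $M_{pi},M_{qi}$ by $(M_{pi}-sM_{qi})/\sqrt2$ and $(sM_{pi}+M_{qi})/\sqrt2$. So the average of $y(RM)$ over $s$ is $T_{pq}y(M)$. Since $y(I)=\mathbf 1$, the formula for the mean follows.

To find the signs we use the method of conditional expectations [15]. Put $L=KN$ and $v_k=T_{k+1}\cdots T_L\mathbf 1$, with $v_L=\mathbf 1$. Let $M_k$ be the linear part of the first $k$ iterations. Since $T_k$ is symmetric, the average of $\langle v_k,y(M_k)\rangle$ over the $k$th sign is $\langle v_{k-1},y(M_{k-1})\rangle$. Choose at each step the sign that gives the smaller value. Then

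$$\|M_L\|_F^2\le\langle v_0,\mathbf 1\rangle=\langle\mathbf 1,T^K\mathbf 1\rangle.$$

Each of the $KN$ steps alters $O(n)$ rows of length $N$, which gives the operation count. $\square$

*Proof of Theorem 3.1.* Lemma 3.2 gives $\rho\le r$.

(a) By (3.2a) and Lemma 3.1,

$$\mathbb E\,\Gamma_{KN}\le\sqrt{2N}\,\|T^K\|\,\Gamma_0\le n\|T^K\|\,\Gamma_0.$$

This proves both parts of (3.1a). The sum $\sum_K\Gamma_{KN}$ has finite mean, so $E_{KN}\to0$ almost surely. Since $\Phi_k$ is nonincreasing, $\Phi_k\to0$ and $E_k\to0$ almost surely.

(b) By the Perron–Frobenius theorem, $Tx=\rho x$ for some nonzero $x\ge0$. Give $B_0$ the off-diagonal entries $\epsilon\sqrt{x_{ij}}$. Then $(w_0)_{ij}=2\epsilon^2x_{ij}(1+O(\epsilon))$, both sides being zero when $x_{ij}=0$. For small $\epsilon$ we thus have $\frac32\epsilon^2x\le w_0\le3\epsilon^2x$. By (3.2a),

$$\mathbb E\,\Gamma_{KN}\ge\tfrac32\epsilon^2\rho^K\langle\mathbf 1,x\rangle\ge\tfrac12\rho^K\Gamma_0.$$

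The bound for the row pattern follows from Lemma 3.3, the inequality $\cos t\ge1-t^2/2$ and Bernoulli's inequality.

(c) Take the signs of Lemma 3.4 with $K=K_0$, and put $L=K_0N$. Their linear part satisfies

$$\|M\|^2\le Nr^{K_0-1}\le Nn^{-4}\le1/(2n^2).$$

By Lemma 2.1(iii), we have $\Phi\le1/(25L)$ after at most $100L\Phi_0+1$ periods. Each later period multiplies $\Phi$ by at most $3/4$, so $O(\log n)$ more periods give $\Phi\le1/(100n^2L)$.

From then on $|E|\le1$, and Lemma 2.1(ii) gives $\sigma\le1/(10n)$ in every period. By Lemma 2.1(i), a period multiplies $|E|$ by at most $\|M\|+1.1\sigma<1/n$, and within a period $|E|$ grows by a factor of at most 1.1. A further $\lceil\log(2/\epsilon)/\log n\rceil$ periods therefore suffice. Multiplying the total number of periods by $K_0$ gives the stated bound.

(d) When a normal sequence is cut into words of length $K_0N$, the table of (c) occurs infinitely often. Lemma 2.1(iii) and the monotonicity of $\Phi$ then give $\Phi_k\to0$.

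Now fix $K$ and $\eta>0$, and cut the iterations into blocks of length $L=KN$. By Lemma 2.1(i) and (ii), every sufficiently late block multiplies $|E|$ by at most $\|M\|+\eta$, where $M$ is its linear part. Normality, Jensen's inequality and Lemma 3.4 give

$$\limsup_{j\to\infty}|E_{jL}|^{1/j}\le\exp\mathbb E\log(\|M\|+\eta)\le(N\|T^K\|)^{1/2}+\eta,$$

where the mean is over fair signs. Within a late block, $|E|$ grows by a factor of at most 1.1. Letting $\eta\to0$, we find

$$\limsup_{k\to\infty}|E_k|^{2N/k}\le(N\|T^K\|)^{1/K}.$$

The right side tends to $\rho$ as $K\to\infty$. $\square$

*Proof of Lemma 3.5.* From the definition,

$$Q(x,z)Q(a,b)=(-1)^{z\cdot a}Q(x\oplus a,z\oplus b).$$

So $J=Q(a,b)$ satisfies $J^2=-I$ and $J^T=-J$. With the stated signs, the product of the rotations of the stage is $(I-J)/\sqrt2$. The pairs are disjoint, so the stage has the effect of first clearing all entries $(u,u\oplus a)$ and then conjugating by this product.

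The clearing annihilates $Q=Q(x,z)$ if $x=a$, and otherwise leaves it unchanged. If $x\cdot b+z\cdot a=0$, then $Q$ commutes with $J$ and is fixed by the conjugation. Otherwise they anticommute, and $\frac12(I+J)Q(I-J)=\frac12Q(I-J)^2=-QJ$. $\square$

*Proof of Theorem 3.2.* Regard $T_{pq}$ as the transition matrix of a random pair that is removed if it equals $\{p,q\}$. For a pair $\{u,v\}$, put $x=u\oplus v$. Stage $a$ removes the pair if $x=a$. Otherwise it changes $x$ to $x$ or $x\oplus a$ with equal probabilities. We claim that a sweep removes any pair with probability at least $1/6$.

Let $X_0=x\ne0$ and $X_j=X_{j-1}\oplus\xi_j\alpha^j$, where the $\xi_j$ are independent fair bits. This walk describes the pair until its removal. If $X_j$ vanishes for the first time, then $X_{j-1}=\alpha^j$, so the pair has been removed by the end of the $j$th stage.

Let $Z$ count the $j$ with $m\le j\le n-1$ and $X_j=0$. Any $m$ consecutive powers of $\alpha$ form a basis. Hence $\mathbb EZ=(n-m)/n\ge1/2$. For the same reason, a walk at zero is again at zero $d$ steps later with probability $2^{-\min(d,m)}$. Conditioning on the first visit counted by $Z$ gives

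$$\mathbb E(Z\mid Z>0)\le\sum_{d\ge0}2^{-d}+1=3.$$

So $Z>0$ with probability at least $1/6$, as claimed.

(a) By the claim, every column sum of $T$ is at most $5/6$. Formula (3.2a) and Lemma 3.1 give

$$\mathbb E\,\Gamma_{KN}\le(5/6)^K\sum_e|(w_0)_e|\le n(5/6)^K\Gamma_0.$$

(b) Use the signs of Lemma 3.5, choosing $b$ independently at each stage, uniformly subject to $a\cdot b=1$. For $x\ne0,a$, the bit $x\cdot b$ is then fair. The label $x$ of each basis matrix therefore follows the walk above, with annihilation in place of removal.

The expected number of basis matrices that survive $8m$ sweeps is at most $N(5/6)^{8m}<N4^{-m}<1$. Thus some choice of signs has linear part $M=0$. Repeat that choice periodically.

Lemma 2.1(iii) gives $\Phi_k\to0$, so $\sigma\le1/10$ in all late periods. In such a period, Lemma 2.1(i) gives $\sigma\le1.1L|E_{jL}|$, and then

$$|E_{(j+1)L}|\le1.1\sigma|E_{jL}|\le2L|E_{jL}|^2.\qquad\square$$

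*Proof of Lemma 5.1.* We use induction on the number of vertices, the case of two being trivial. If a vertex outside the new edge is isolated or dominating in $G$, list it last, and apply the induction hypothesis to the two graphs with that vertex deleted.

Suppose there is no such vertex. Every threshold graph has an isolated or dominating vertex, namely the last one in a listing. In $G$ it must be an end $q$ of the missing edge, so it is isolated. In $G'$ it must also be an end of the new edge, so it is dominating. It cannot be $q$, which has only one neighbor in $G'$, so it is the other end $p$. Take a listing of the remaining vertices, followed by $p$ with mark 1 and $q$ with mark 0.

Finally, exchanging $p$ and $q$ in such a listing adds the edge $pq$ and changes no other adjacency. $\square$

*Proof of Lemma 5.2.* We first check that the mark of the leading vertex does not depend on the listing. The first vertex is never leading, so we may give it the mark of the second. The last maximal run of equal marks is then the set of all isolated vertices, or the set of all dominating vertices. Deleting this run and repeating shows that the runs, their order and their marks are determined by the graph. The leading vertex lies in the first run at whose end the leading principal submatrix of $X$ is nonzero, so its mark is determined too.

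Suppose that the linear part of a sweep preserves the norm of some $X_0\ne0$. Let $X_t$ be the image of $X_0$ after $t$ steps. By (2.3a), every current entry vanishes, so $X_t=\Omega_t^TX_{t-1}\Omega_t\ne0$.

We claim that the leading vertex of $X_t$ in $G_t$ has mark 0. This is clear for $t=0$. For the step from $t-1$ to $t$, use the two listings of Lemma 5.1, and let $S$ be the set of vertices before $p$ in the listing of $G_{t-1}$. The leading vertex $v$ of $X_{t-1}$ has mark 0, so it is not $p$. There are three cases.

1. If $v\in S$, the principal submatrix on $S$ does not change, and $v$ remains leading.

2. If $v$ comes after $q$, the principal submatrix on the vertices before $v$ is zero and stays zero. The part of column $v$ on those vertices is rotated and stays nonzero. Again $v$ remains leading.

3. If $v=q$, then $X_{t-1}$ vanishes on $S\cup\{p\}$. Its entry $(p,q)$ is also zero, so its entry $(u,q)$ is nonzero for some $u\in S$. Since its entry $(u,p)$ is zero, the step multiplies the entry $(u,q)$ by $1/\sqrt2$ or by 1. In the new listing $q$ directly follows $S$, so it is leading and has mark 0.

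This proves the claim. But $G_N$ is complete, so every vertex after the first has mark 1, a contradiction. The linear part therefore shortens every nonzero matrix, and its norm is less than 1. $\square$

*Proof of Theorem 5.1.* A sweep has only finitely many possible linear parts. By Lemma 5.2, there is a $K$, depending only on the pattern, such that every block of $K$ sweeps has linear part of norm at most $1/2$. Put $L=KN$. By Lemma 2.1(iii), after at most $100L\Phi_0+1$ such blocks, each further block multiplies $\Phi$ by at most $3/4$. Since $\Phi$ never increases and $|E|^2\le n\Phi$, the theorem holds with $\theta=(3/4)^{1/(2L)}$. $\square$
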